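# The Approximation Threshold of Sparse Unit-Sum Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many non-zero weights an efficient algorithm needs in order to match the fit of the best $k$-sparse solution of a regression problem. The answer is the condition number $\kappa$ of $X'X$ times $k$. We give a polynomial-time algorithm for $\ell_0\ell_1$-regularized unit-sum regression that uses at most $\lceil\kappa k\rceil+1$ non-zero weights. For every $\kappa>1$, we show that achieving any factor below $\kappa$ is NP-hard. The same threshold holds for ordinary best-subset selection. This proves a conjecture of Axiotis and Sviridenko (2021), with the exact constant, assuming only $\mathrm P\neq\mathrm{NP}$. As an application, we show that no efficient method for sparse minimum-variance portfolios has a better approximation factor than equal weights on arbitrary assets.

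## 1 Introduction

Regression weights that sum to one describe portfolios, forecast combinations and synthetic controls. In each case it is useful to limit both the number of non-zero weights and the size of the negative weights. For a $t$-vector $y$ and a $t\times m$ matrix $X$, Koning and Bekker (2019) therefore propose the problem

$$
\mathrm{OPT}:=\min\{f(\beta)\mid \beta\in\mathcal C,\ \|\beta\|_0\le k\},\tag{1}
$$

where $s\ge 0$ and

$$
f(\beta):=\|y-X\beta\|_2^2,\qquad \mathcal C:=\{\beta\in\mathbb R^m\mid \mathbf 1'\beta=1,\ \|\beta\|_1\le 1+2s\}.
$$

They solve (1) exactly when $X$ is orthogonal. For other designs they follow Bertsimas et al. (2016) and pass the output of a discrete first-order (DFO) algorithm to a mixed-integer solver. The first step has no global guarantee, and the second may take exponential time. This leaves open what a departure from orthogonality costs if the computation has to remain efficient.

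A standard way to measure the cost is to ask for the loss $\mathrm{OPT}$ while allowing more than $k$ non-zero weights. Without conditions on $X$, sparse regression is hard even with many additional weights (Natarajan, 1995; Foster et al., 2015). Guarantees are therefore stated in terms of the condition number $\kappa(X):=\lambda_{\max}/\lambda_{\min}$, the ratio of the extreme eigenvalues of $X'X$, or in terms of its restriction to sparse vectors.

In standard linear regression, iterative hard thresholding succeeds with $O(\kappa^2k)$ weights (Jain et al., 2014). Liu and Barber (2020) and Axiotis and Sviridenko (2021) reduce this to $O(\kappa k)$. Less is known under additional restrictions. Kyrillidis et al. (2013) treat the simplex under a restricted isometry condition, and de Vazelhes et al. (2025) treat support-preserving sets.

Axiotis and Sviridenko (2021) conjecture that no polynomial-time algorithm can guarantee $O(\kappa^{1-\gamma}k)$ weights for any $\gamma>0$. Lin et al. (2026) recently derived this from a randomized, exact-volume form of the Small-Set Expansion Hypothesis. We remove that hypothesis and identify the threshold exactly.

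**Theorem 1.** *Fix rational numbers $\kappa>1$ and $s\ge0$, and consider rational instances of (1) with $\kappa(X)\le\kappa$.*

*(a) A vector $\beta\in\mathcal C$ with $\|\beta\|_0\le\lceil\kappa k\rceil+1$ and $f(\beta)\le \mathrm{OPT}+\varepsilon$ can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

*(b) Let $1\le c<\kappa$. Unless $\mathrm P=\mathrm{NP}$, no algorithm that runs in time polynomial in the input size and $1/\varepsilon$ always returns a vector $\beta\in\mathbb R^m$ with $\|\beta\|_0\le ck$ and $f(\beta)\le\mathrm{OPT}+\varepsilon$.*

*Both statements also hold if $\mathcal C$ is replaced by $\mathbb R^m$.*

Restricted condition numbers never exceed $\kappa(X)$, so part (b) with a large $\kappa$ implies the conjecture. For randomized algorithms, the same conclusion holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The theorem concerns worst-case responses. It does not conflict with recovery results in which $y$ is generated by a sparse model.

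The paper makes four contributions. [1] We prove the hardness result in Theorem 1(b), which is the main one. [2] We give a matching algorithm that respects the unit-sum and $\ell_1$-restrictions, and extend it to the case $t<m$. [3] We obtain a global guarantee for the DFO algorithm of Koning and Bekker. [4] We determine the best approximation factor for sparse minimum-variance portfolios.

Section 2 develops the algorithm, and Section 3 applies its tools to the DFO algorithm. Section 4 contains the hardness result and Section 5 the application. Three proofs are deferred to the Appendix.

## 2 Relaxation and Rounding

We replace the $\ell_0$-restriction by a penalty that bounds the cost of making a vector sparse afterwards. The resulting convex problem is the perspective relaxation of Frangioni and Gentile (2006). Relaxing and then rounding is also the approach of Pilanci et al. (2015) and Yi and Li (2026) to sparse ridge regression. Here the rounding must in addition stay inside $\mathcal C$.

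For an integer $K\ge1$, define

$$
V_K(\beta):=\min\Big\{\sum_{i=1}^m\beta_i^2\Big(\frac1{z_i}-1\Big)\ \Big|\ z\in[0,1]^m,\ \sum_{i=1}^m z_i\le K\Big\}.\tag{2}
$$

A term is read as $0$ if $\beta_i=0$, and as $\infty$ if $z_i=0\ne\beta_i$. The function $V_K(\beta)+\|\beta\|_2^2$ is the squared $K$-support norm (Argyriou et al., 2012; McDonald et al., 2016).

### 2.1 Properties of $V_K$

The following properties are standard or elementary. They are proved in the Appendix.

**Lemma 1.**

*(i) $V_K\ge0$, and $V_K(\beta)=0$ if $\|\beta\|_0\le K$. The function $V_K(\beta)+\|\beta\|_2^2$ is convex.*

*(ii) If $K\ge k$, then $V_K(\beta)\le(k/K)V_k(\beta)$.*

*(iii) If $\|\beta\|_0>K$, there is a $\theta>0$ with $\sum_i\min(1,|\beta_i|/\theta)=K$, and*

$$V_K(\beta)=\sum_i|\beta_i|(\theta-|\beta_i|)_+ .$$

### 2.2 Rounding

Let $\phi(x)=x'Ax+b'x+b_0$ be a quadratic function. Suppose that $L\ge0$ satisfies

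$$
(e_i-e_j)'A(e_i-e_j)\le 2L\quad\text{for all } i\ne j,\tag{3}
$$

where $e_i$ is the $i$th unit vector. We round two weights at a time, as in pivotal sampling (Deville and Tillé, 1998) and pipage rounding (Ageev and Sviridenko, 2004).

If $\|\beta\|_0\le K$, nothing needs to be done. Otherwise, fix $\theta$ as in Lemma 1(iii) and let

$$
\Pi(x):=\phi(x)+L\sum_i|x_i|(\theta-|x_i|)_+ .
$$

Then $\phi\le\Pi$ and $\Pi(\beta)=\phi(\beta)+LV_K(\beta)$. Start from $x=\beta$, and call $x_i$ *fractional* if $0<|x_i|<\theta$.

Suppose that $x_i$ and $x_j$ are fractional and have the same sign. Consider the points $x+\omega(e_i-e_j)$, where $\omega$ ranges over the largest interval around zero on which neither element changes sign or exceeds $\theta$ in absolute value. On this interval $\Pi$ is quadratic in $\omega$, with leading coefficient at most $2L-2L=0$. By concavity, we can move to an endpoint without increasing $\Pi$. At that endpoint, one of the two elements is no longer fractional.

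After at most $m$ moves, at most one fractional element of each sign remains. Each move preserves the sum of the positive elements, the sum of the negative elements, and the identity $\sum_i\min(1,|x_i|/\theta)=K$. Hence fewer than $K+2$ elements are non-zero. We have shown the following.

**Proposition 1.** *Under (3), for every $\beta\in\mathbb R^m$ the procedure returns a vector $\tilde\beta$ with $\mathbf 1'\tilde\beta=\mathbf 1'\beta$, $\|\tilde\beta\|_1=\|\beta\|_1$, $\|\tilde\beta\|_0\le K+1$ and*

$$\phi(\tilde\beta)\le\phi(\beta)+LV_K(\beta).$$

### 2.3 The relaxed problem

Let $X_i$ denote the columns of $X$, where $m\ge2$. For $r\ge2$, define

$$
L:=\tfrac12\max_{i\ne j}\|X_i-X_j\|_2^2,\qquad
\alpha_r:=\min\{\|Xd\|_2^2\mid \|d\|_2=1,\ \mathbf 1'd=0,\ \|d\|_0\le r\}.
$$

Then $\lambda_{\min}\le\alpha_r\le L\le\lambda_{\max}$, and $f$ satisfies (3). Suppose that $\alpha_m>0$, let $K\ge Lk/\alpha_m$ be an integer, and consider

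$$
F(\beta):=f(\beta)+\frac{Lk}{K}V_k(\beta)
=\Big[f(\beta)-\frac{Lk}K\|\beta\|_2^2\Big]+\frac{Lk}K\Big[V_k(\beta)+\|\beta\|_2^2\Big].
$$

The first bracket is convex on $\mathcal C$ because $Lk/K\le\alpha_m$. The second is convex by Lemma 1(i). As $V_k$ vanishes on $k$-sparse vectors, the minimum of $F$ over $\mathcal C$ is at most $\mathrm{OPT}$.

Let $\beta\in\mathcal C$ be within $\varepsilon$ of this minimum. By Proposition 1 and Lemma 1(ii), its rounded version $\tilde\beta$ lies in $\mathcal C$ and satisfies

$$
f(\tilde\beta)\le f(\beta)+LV_K(\beta)\le F(\beta)\le\mathrm{OPT}+\varepsilon .
$$

> **Algorithm 1: Relaxation and rounding**
>
> **Input:** $X$, $y$, $k$, $s$, $\varepsilon$ and an integer $K\ge Lk/\alpha_m$.
>
> 1. Find $\beta\in\mathcal C$ that minimizes $F$ to within $\varepsilon$.
> 2. If $\|\beta\|_0\le K$, return $\beta$. Otherwise compute $\theta$.
> 3. While two fractional elements have the same sign, move to the endpoint with the smaller value of $\Pi$, using $\phi=f$.
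> 4. Return the resulting vector.

**Proposition 2.** *Algorithm 1 returns a vector in $\mathcal C$ with at most $K+1$ non-zero elements and loss at most $\mathrm{OPT}+\varepsilon$.*

By Lemma 1(iii), $\theta$ and $F$ can be evaluated exactly after sorting. Step 1 therefore takes polynomial time by the ellipsoid method (Grötschel et al., 1988), and the other steps are elementary. Since $L/\alpha_m\le\kappa(X)$, the choice $K=\lceil\kappa k\rceil$ proves Theorem 1(a).

With this choice $Lk/K\le\lambda_{\min}$, so $F$ is convex on all of $\mathbb R^m$. The same argument then covers ordinary best-subset selection, where step 1 can be confined to a ball of radius at least $2\|y\|_2/\sqrt{\lambda_{\min}}$.

Neither $L$ nor $\alpha_r$ changes when a common vector is added to all columns of $X$. In index tracking, a market component shared by all assets can thus make $\kappa(X)$ large without affecting Proposition 2.

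### 2.4 Extension

If there are fewer observations than variables, $\alpha_m$ is typically zero and $F$ need not be convex. A first-order method then gives almost the same guarantee in terms of $\alpha_r$. It uses the upper bound

$$
f(x)\le Q(x,\beta):=f(\beta)+\nabla f(\beta)'(x-\beta)+\lambda_{\max}\|x-\beta\|_2^2 .
$$

Let $\beta^*$ solve (1), and write $d=\beta^*-\beta$. As $f(\beta^*)=f(\beta)+\nabla f(\beta)'d+\|Xd\|_2^2$, we find

$$
Q(\beta+\omega d,\beta)=(1-\omega)f(\beta)+\omega\,\mathrm{OPT}-\omega\|Xd\|_2^2+\lambda_{\max}\omega^2\|d\|_2^2.\tag{4}
$$

**Proposition 3.** *Let $0<\nu<1/2$, $0<\alpha\le\alpha_r$ and $r\ge k+1+Lk/(\nu\alpha)$. Starting from $\beta^{(0)}=e_1$, solve the convex problems*

$$
\beta^{(i+1)}\in\arg\min_{x\in\mathcal C}\ Q(x,\beta^{(i)})+(1-\nu)\alpha V_k(x).
$$

*Apply Proposition 1 to each of $\beta^{(0)},\dots,\beta^{(N-1)}$, with $\phi=f$ and $K=\lceil Lk/((1-2\nu)\alpha)\rceil$. The best of the rounded vectors lies in $\mathcal C$, has at most $K+1$ non-zero elements, and has loss at most*

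$$\mathrm{OPT}+\frac{\lambda_{\max}f(e_1)}{\nu\alpha N}.$$

The Appendix contains the proof.

## 3 The Discrete First-Order Algorithm

At sparsity level $K$, the DFO algorithm of Koning and Bekker (2019) replaces a $K$-sparse $\beta\in\mathcal C$ by

$$
\beta^+\in\arg\min\{Q(x,\beta)\mid x\in\mathcal C,\ \|x\|_0\le K\}.
$$

They show that the loss does not increase. Proposition 1 supplies a good competitor for $\beta^+$, and with it a global guarantee.

Let $\kappa(X)\le\kappa$, $K\ge(4\kappa^2+1)(k+1)$ and $\omega=1/(2\kappa)$. Put $x=\beta+\omega d$, with $d=\beta^*-\beta$ as before. In (2), choose $z_i=1$ on the support of $\beta^*$, $z_i=(K-k-1)/K$ on the rest of the support of $\beta$, and $z_i=0$ elsewhere. These values sum to at most $K-1$. Outside the support of $\beta^*$ we have $|x_i|\le|d_i|$, so

$$
V_{K-1}(x)\le\frac{k+1}{K-k-1}\|d\|_2^2\le\omega^2\|d\|_2^2 .
$$

The function $Q(\cdot,\beta)$ satisfies (3) with $\lambda_{\max}$ in place of $L$. Rounding $x$ at level $K-1$ gives a $K$-sparse vector in $\mathcal C$. By Proposition 1 and (4),

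$$
f(\beta^+)\le(1-\omega)f(\beta)+\omega\,\mathrm{OPT}+\omega(2\lambda_{\max}\omega-\lambda_{\min})\|d\|_2^2 .
$$

The last term is not positive, which yields the next result.

**Proposition 4.** *If $\kappa(X)\le\kappa$ and $K\ge(4\kappa^2+1)(k+1)$, every DFO step satisfies*

$$f(\beta^+)-\mathrm{OPT}\le\Big(1-\frac1{2\kappa}\Big)\big(f(\beta)-\mathrm{OPT}\big).$$

## 4 Hardness

The hard designs have only two distinct singular values, so they are determined by a subspace. We first show that it is hard to decide whether a subspace contains a sparse vector with equal weights, and then return to regression. Let $\mathbf 1_S$ denote the indicator vector of a set $S$.

**Proposition 5.** *Let $\eta>0$ and let $C\ge1$ be an integer. Given a rational orthogonal projection matrix $P$ and an integer $k$, it is NP-hard to distinguish the following cases.*

*(Y) $P\mathbf 1_T=\mathbf 1_T$ for some set $T$ with $|T|=k$.*

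*(N) $\|P\mathbf 1_S\|_2^2\le\eta k$ for every set $S$ with $|S|\le Ck$.*

We encode a label cover instance as a subspace, following Guruswami et al. (2016) and Briët et al. (2017). The decoding argument in Lemma 4 is also theirs. The obstacle in our setting is that the subspace may contain sparse vectors that are supported on a few vertices and correspond to no useful labeling. This is the kind of vector that a small-set expansion hypothesis serves to exclude.

We allow such vectors to exist, but spread their squared norm evenly over many orders of magnitude. They are then nearly orthogonal to the relevant indicator vectors. To do so, we combine biased long codes (Dinur and Safra, 2005) over a geometric range of biases. Averaging over a range of biases appears, for a different purpose, in Håstad (2001).

### 4.1 Smooth label cover

An instance consists of a connected regular graph $(U,E)$ and maps $\pi_{eu}:[n]\to[n']$, one for each edge $e$ and each endpoint $u$ of $e$. Here $[n]=\{1,\dots,n\}$. A labeling $\ell:U\to[n]$ satisfies the edge $e=uu'$ if $\pi_{eu}(\ell(u))=\pi_{eu'}(\ell(u'))$.

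We use the following theorem of Guruswami et al. (2016), in the form stated by Briët et al. (2017). The smoothness property originates with Khot (2002).

**Lemma 2.** *For every $\zeta>0$ there is an integer $D$ such that, for every $\gamma>0$, there are integers $n$ and $n'$ for which the following holds. It is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a fraction $\zeta$ of the edges. The instances have three properties.*

*(i) For each vertex $u$ and labels $a\ne a'$, at most a fraction $\gamma$ of the edges $e$ at $u$ have $\pi_{eu}(a)=\pi_{eu}(a')$.*

*(ii) Every preimage $\pi_{eu}^{-1}(q)$ has at most $D$ elements.*

*(iii) Every set of $\mu|U|$ vertices spans at least $\mu^2|E|/2$ edges.*

We fix the constants in the following order. Choose $0<\delta<1$ with $4C^2\delta\le\eta$, and then an integer $J$ with

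$$
J\ge13\delta^{-6},\qquad J2^{-J}\le\delta^2.\tag{5}
$$

Set

$$
\tau:=J^{-1/2},\qquad M:=4^J/\delta^2,\qquad \zeta:=(8M^2J)^{-2}.
$$

Lemma 2 now provides $D$. Finally, choose $\gamma>0$ with

$$
\gamma\,(16D^2MJ)^2\le\frac1{4M^2}.\tag{6}
$$

This determines $n$ and $n'$. None of these constants depends on the size of the graph.

### 4.2 Construction of the subspace

Let $\mathcal W$ be the space of arrays $w=(w_u)_{u\in U}$, with $w_u\in\mathbb R^n$, that satisfy

$$
\sum_{a\in\pi_{eu}^{-1}(q)}w_{u,a}=\sum_{a\in\pi_{eu'}^{-1}(q)}w_{u',a}\qquad\text{for all } e=uu'\in E,\ q\in[n'].\tag{7}
$$

Summing over $q$ and using connectedness shows that $\sigma:=\sum_a w_{u,a}$ does not depend on $u$.

The $m$ regression variables are indexed by the tuples $(u,j,h,b)$ with

$$
u\in U,\qquad J<j\le2J,\qquad h\in\{0,\dots,4^J-1\}^n,\qquad b\in\{0,\dots,2^j-1\}.
$$

Define the linear map $\Phi:\mathcal W\to\mathbb R^m$ and the integer $k$ by

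$$
(\Phi w)_{u,j,h,b}:=\sum_{a:\ h_a\equiv b\ (\mathrm{mod}\ 2^j)}w_{u,a},\qquad k:=|U|\,J\,4^{Jn}.
$$

Let $P$ be the orthogonal projection onto $\Phi(\mathcal W)$. As $m$ is a constant multiple of $|U|$ and all equations have integer coefficients, $P$ is rational and computable in polynomial time.

Suppose that $\ell$ satisfies all edges, and let $w_u=e_{\ell(u)}$. Then $w\in\mathcal W$. For each $(u,j,h)$, the element $(\Phi w)_{u,j,h,b}$ equals one for exactly one $b$ and equals zero for the others. So $\Phi w=\mathbf 1_T$ with $|T|=k$, and case (Y) holds.

For the other case it is convenient to write sums as expectations. Let $p_j=2^{-j}$, and for $x\in\mathbb R^n$ define

$$
Y_j(x):=\sum_{a=1}^n x_a(\xi_a-p_j),
$$

where the $\xi_a$ are independent Bernoulli variables with mean $p_j$. For fixed $(u,j,b)$ and uniformly distributed $h$, the element $(\Phi w)_{u,j,h,b}$ is distributed as $p_j\sigma+Y_j(w_u)$. There are $1/p_j$ values of $b$. Hence, for any function $\psi$,

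$$
\frac1k\sum_{i=1}^m\psi\big((\Phi w)_i\big)=\frac1{|U|J}\sum_{u\in U}\sum_{j=J+1}^{2J}\frac1{p_j}\,\mathbb E\,\psi\big(p_j\sigma+Y_j(w_u)\big).\tag{8}
$$

### 4.3 The number of large elements

In view of (8), we measure the contribution of a single vertex by

$$
\Psi(x):=\frac1J\sum_{j=J+1}^{2J}\frac1{p_j}\Pr\big(|Y_j(x)|>\delta\big).
$$

Clearly $\Psi(x)\le4^J$ for all $x$. A much better bound holds if $x$ has no large element.

Suppose that $x\neq0$ and $\|x\|_\infty\le\tau$, and write $g_j=p_j\|x\|_2^2$. Then $\mathbb E\,Y_j(x)^2\le g_j$. By independence and the inequality $\mathbb E(\xi_a-p_j)^4\le p_j$,

$$
\mathbb E\,Y_j(x)^4\le3g_j^2+\tau^2g_j .
$$

If $g_j\le1$, we apply Markov's inequality to the fourth moment. If $g_j>1$, we bound the probability by $1=g_j\cdot g_j^{-1}$. In both cases,

$$
\frac1{p_j}\Pr\big(|Y_j(x)|>\delta\big)\le\delta^{-4}\|x\|_2^2\,\big(\tau^2+3\min(g_j,g_j^{-1})\big).
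$$

The numbers $g_j$ form a geometric sequence with ratio $1/2$, so $\sum_j\min(g_j,g_j^{-1})\le4$, whatever the value of $\|x\|_2$. Averaging over the $J$ biases gives $\Psi(x)\le13\delta^{-4}\|x\|_2^2/J$, which is at most $\delta^2\|x\|_2^2$ by (5).

If instead $\|x\|_2^2\ge M$, then $\Psi(x)\le4^J\le\delta^2\|x\|_2^2$ directly. We record both cases.

**Lemma 3.** *If $\|x\|_\infty\le\tau$ or $\|x\|_2^2\ge M$, then $\Psi(x)\le\delta^2\|x\|_2^2$.*

The vertices not covered by Lemma 3 form the set

$$
U_w:=\{u\in U\mid \|w_u\|_\infty>\tau,\ \|w_u\|_2^2<M\}.
$$

At each of these vertices, $w_u$ singles out a short list of labels. If there were many such vertices, the lists would produce a good labeling. This gives the next lemma, which is proved in the Appendix.

**Lemma 4.** *If every labeling satisfies less than a fraction $\zeta$ of the edges, then $|U_w|\le|U|/M$ for every $w\in\mathcal W$.*

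We can now complete the proof of Proposition 5. Assume that every labeling satisfies less than a fraction $\zeta$ of the edges. First let $|S|\le k$, and write $v=P\mathbf 1_S=\Phi w$ with $w\in\mathcal W$. Then $\|v\|_2^2\le k$, and (8) with $\psi(z)=z^2$ gives

$$
\frac1{|U|J}\sum_{u}\sum_{j}\Big((1-p_j)\|w_u\|_2^2+p_j\sigma^2\Big)\le1 .
$$

It follows that $|U|^{-1}\sum_u\|w_u\|_2^2\le2$. It also follows that $p_j\sigma^2\le J$ for each $j$, so that $|p_j\sigma|\le\sqrt{Jp_j}\le\delta$ by (5).

Let $\mathcal L=\{i\mid |v_i|>2\delta\}$. The event $|p_j\sigma+Y_j(w_u)|>2\delta$ implies $|Y_j(w_u)|>\delta$. Therefore (8) and Lemmas 3 and 4 yield

$$
\frac{|\mathcal L|}k\le\frac1{|U|}\sum_u\Psi(w_u)\le2\delta^2+\frac{4^J}M=3\delta^2 .
$$

Applying the Cauchy–Schwarz inequality on $\mathcal L$, we obtain

$$
\|P\mathbf 1_S\|_2^2=\mathbf 1_S'v\le2\delta|S|+\sqrt{|\mathcal L|}\,\|v\|_2\le4\delta k .
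$$

A set with at most $Ck$ elements is a disjoint union of $C$ sets with at most $k$ elements each. For such a set, the triangle inequality gives $\|P\mathbf 1_S\|_2^2\le4C^2\delta k\le\eta k$. This is case (N), and Proposition 5 is proved.

### 4.4 From subspaces to regression

Let $1\le c<\kappa$. By increasing $c$, we may assume that it is rational. Choose a rational $\rho>1$ with $c<\rho^2\le\kappa$. Apply Proposition 5 with $C=\lceil c\rceil$ and a rational $\eta$ satisfying $0<\eta\le(1-c/\rho^2)/3$. Define

$$
X:=P+\rho(I-P),\qquad y:=\frac1kX^{-1}\mathbf 1 .
$$

Then $H:=X'X=P+\rho^2(I-P)$, so $\kappa(X)\le\kappa$, and

$$
\|y\|_2^2-f(\beta)=\frac2k\mathbf 1'\beta-\beta'H\beta .
$$

In case (Y), the vector $\beta=\mathbf 1_T/k$ is feasible for (1) for every $s\ge0$. It satisfies $H\beta=\beta$, and hence

$$
\beta'H\beta=\frac1k,\qquad \|y\|_2^2-\mathrm{OPT}\ge\frac1k.\tag{9}
$$

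In case (N), let $\beta$ be any real vector whose support $S$ has at most $ck$ elements. Since $H^{-1}=P+\rho^{-2}(I-P)$,

$$
\mathbf 1_S'H^{-1}\mathbf 1_S\le\frac{|S|}{\rho^2}+\|P\mathbf 1_S\|_2^2\le\Big(\frac c{\rho^2}+\eta\Big)k.\tag{10}
$$

Using $\mathbf 1'\beta=\mathbf 1_S'\beta$ and completing the square, we find

$$
\|y\|_2^2-f(\beta)\le\frac1{k^2}\mathbf 1_S'H^{-1}\mathbf 1_S\le\Big(\frac c{\rho^2}+\eta\Big)\frac1k\le\frac{1-2\eta}k.\tag{11}
$$

Now run an algorithm as in Theorem 1(b) with $\varepsilon=\eta/k$. By (9), its output satisfies $\|y\|_2^2-f(\beta)\ge(1-\eta)/k$ in case (Y). By (11), this is impossible in case (N). The algorithm thus decides an NP-hard problem in polynomial time.

Replacing $\mathcal C$ by $\mathbb R^m$ can only lower $\mathrm{OPT}$, so the argument applies to ordinary best-subset selection as well. This completes the proof of Theorem 1.

## 5 Application: Minimum-Variance Portfolios

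An investor may have to respect the limit of $k$ holdings exactly and accept a larger loss instead. Let $y=0$ and let $X'X$ be the covariance matrix of the asset returns. Problem (1) then asks for the portfolio of smallest variance with at most $k$ holdings and short positions of at most $s$.

Every $k$-sparse unit-sum vector has $\|\beta\|_2^2\ge1/k$, so $\mathrm{OPT}\ge\lambda_{\min}/k$. Equal weights on any $k$ assets give a variance of at most $\lambda_{\max}/k$. This rule ignores the data and is within a factor $\kappa(X)$ of the optimum.

Now take the design of Section 4.4 with $c=1$. In case (Y), the smallest variance is at most $1/k$ by (9). In case (N), let $\beta$ be a unit-sum vector with support $S$, where $|S|\le k$. The Cauchy–Schwarz inequality and (10) give

$$
1=(\mathbf 1_S'\beta)^2\le(\beta'H\beta)\,(\mathbf 1_S'H^{-1}\mathbf 1_S)\le(\beta'H\beta)\,(\rho^{-2}+\eta)k .
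$$

The two cases differ by a factor $(\rho^{-2}+\eta)^{-1}$, which can be made arbitrarily close to $\kappa$.

**Proposition 6.** *Fix $\kappa>1$ and $s\ge0$. For covariance matrices with condition number at most $\kappa$, it is NP-hard to approximate the smallest variance of a portfolio with at most $k$ holdings within any fixed factor below $\kappa$. Equal weights on arbitrary assets attain the factor $\kappa$.*

There is an analogue for ordinary best-subset selection. Regression on the $k$ columns with the largest $|X_i'y|$ explains at least a fraction $1/\kappa$ of the sum of squares explained by the best $k$ columns (Das and Kempe, 2011). By (9) and (11) with $c=1$, guaranteeing any larger fixed fraction is NP-hard.

## 6 Appendix

**Proof of Lemma 1.**

(i) All terms in (2) are non-negative. If $\|\beta\|_0\le K$, take $z$ equal to the indicator of the support. The function $\sum_i\beta_i^2/z_i$ is jointly convex in $(\beta,z)$. Its minimum over a convex set of $z$, which equals $V_K(\beta)+\|\beta\|_2^2$, is therefore convex in $\beta$.

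(ii) Let $z$ attain $V_k(\beta)$, and put $z_i'=\min(1,Kz_i/k)$. Then $\sum_iz_i'\le K$. If $z_i'=1$ or $\beta_i=0$, the $i$th term vanishes. Otherwise,

$$
\frac1{z_i'}-1=\frac k{Kz_i}-1\le\frac kK\Big(\frac1{z_i}-1\Big).
$$

(iii) The sum $\sum_i\min(1,|\beta_i|/\theta)$ is continuous in $\theta$ and moves from $\|\beta\|_0$ to $0$, so the required $\theta$ exists. The number $z_i^*=\min(1,|\beta_i|/\theta)$ minimizes $\beta_i^2/z+\theta^2z$ over $[0,1]$. For any feasible $z$ we thus have

$$
\sum_i\frac{\beta_i^2}{z_i}\ \ge\ \sum_i\frac{\beta_i^2}{z_i^*}+\theta^2\Big(K-\sum_iz_i\Big)\ \ge\ \sum_i\frac{\beta_i^2}{z_i^*}.
$$

So $z^*$ is optimal, and substituting it in (2) gives the formula. ∎

**Proof of Proposition 3.** The subproblems are convex by Lemma 1(i), since $\alpha\le\lambda_{\max}$. Let $\beta$ be an iterate, let $\beta^+$ be its successor, and let $d=\beta^*-\beta$. Note that $\mathbf 1'd=0$.

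The function $\phi(x)=\|Xx\|_2^2-\alpha\|x\|_2^2$ satisfies (3). Proposition 1 at level $r-1$ turns $d$ into a zero-sum vector with at most $r$ non-zero elements, at which $\phi$ is non-negative. Hence $\phi(d)\ge-LV_{r-1}(d)$.

Outside the support of $\beta^*$ we have $d=-\beta$. Raising $z_i$ to one on that support shows that $V_{r-1}(d)\le V_{r-1-k}(\beta)$. As $r-1-k\ge Lk/(\nu\alpha)\ge k$, Lemma 1(ii) gives

$$
\|Xd\|_2^2-\alpha\|d\|_2^2\ge-\nu\alpha V_k(\beta).\tag{A.1}
$$

Let $\omega=\nu\alpha/\lambda_{\max}$, which lies in $(0,1)$. Convexity of $V_k+\|\cdot\|_2^2$ and $V_k(\beta^*)=0$ imply

$$
V_k(\beta+\omega d)\le(1-\omega)V_k(\beta)+\omega\|d\|_2^2.\tag{A.2}
$$

Write $F_1=f+(1-\nu)\alpha V_k$ and $F_2=f+(1-2\nu)\alpha V_k$. We compare $\beta^+$ with the point $\beta+\omega d\in\mathcal C$. By (4), (A.2) and then (A.1),

$$
\begin{aligned}
F_1(\beta^+)&\le(1-\omega)F_1(\beta)+\omega\,\mathrm{OPT}-\omega\big(\|Xd\|_2^2-\alpha\|d\|_2^2\big)\\
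&\le F_1(\beta)-\omega\big(F_2(\beta)-\mathrm{OPT}\big).
\end{aligned}
$$

Sum this over the first $N$ iterations, and use $F_1\ge0$ and $F_1(e_1)=f(e_1)$. Some $i<N$ then satisfies

$$F_2(\beta^{(i)})\le\mathrm{OPT}+\frac{f(e_1)}{\omega N}.$$

Since $Lk/K\le(1-2\nu)\alpha$, Proposition 1 and Lemma 1(ii) show that the rounded version of $\beta^{(i)}$ has loss at most $F_2(\beta^{(i)})$. ∎

**Proof of Lemma 4.** Suppose that $|U_w|>|U|/M$. By Lemma 2(iii), at least a fraction $1/(2M^2)$ of the edges has both endpoints in $U_w$. For $u\in U_w$, define

$$
A_u:=\{a\mid |w_{u,a}|\ge\tau/2\},\qquad B_u:=\{a\mid |w_{u,a}|\ge\tau/(4D)\}.
$$

The set $A_u$ is not empty. Since $\|w_u\|_2^2<M$, we have $|A_u|\le4MJ$ and $|B_u|\le16D^2MJ$.

Call an edge $e$ *bad* if it has an endpoint $u\in U_w$ for which $\pi_{eu}$ is not injective on $B_u$. By Lemma 2(i), this happens for at most a fraction $\gamma|B_u|^2/2$ of the edges at $u$. The degrees sum to $2|E|$, so by (6) at most a fraction $1/(4M^2)$ of all edges is bad. Thus at least a fraction $1/(4M^2)$ of the edges lies inside $U_w$ and is not bad.

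Let $e=uu'$ be such an edge. Choose $a$ with $|w_{u,a}|>\tau$, and let $q=\pi_{eu}(a)$. The other labels in $\pi_{eu}^{-1}(q)$ lie outside $B_u$. By Lemma 2(ii), they contribute at most $\tau/4$ in absolute value. The left-hand side of (7) is therefore at least $3\tau/4$ in absolute value, and so is the right-hand side.

On the right-hand side, the labels outside $B_{u'}$ contribute at most $\tau/4$, and at most one label lies in $B_{u'}$. Hence there is a label $a'\in\pi_{eu'}^{-1}(q)$ with $|w_{u',a'}|\ge\tau/2$. The pair $(a,a')\in A_u\times A_{u'}$ satisfies $e$.

Now label each $u\in U_w$ independently and uniformly from $A_u$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least

$$
\frac1{4M^2}\cdot\frac1{(4MJ)^2}=\zeta .
$$

Some labeling attains this fraction, which contradicts the assumption. ∎
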